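# The Leading Constant of the Tightest PAC-Bayes Bound Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how tight a PAC-Bayes bound can be. Given the training losses of a posterior on $M$ classifiers chosen from a class of size $e^k$, the coin-betting bound of Jang, Jun, Kuzborskij and Orabona certifies a generalization gap of about $\sigma_{\rm cb}\sqrt{2k/n}$. Among all valid bounds with the same input, there is one with the smallest leading constant $\sigma^\star$. We prove that no algorithm computes $\sigma^\star$, even within a factor $M^{o(1)}$. It is as hard as the halting problem to distinguish inputs on which coin-betting is optimal within a factor 4 from inputs on which it loses a power of $M$. Hence every bound with a computable leading constant is polynomially loose on some inputs, and there are valid improvements on coin-betting that ZFC, if sound, cannot prove. These results hold for the 0–1 loss and a uniform prior. The proof builds loss matrices that can be overfitted efficiently only by encoding a finite group action, and combines the polynomial Freiman–Ruzsa theorem with the undecidability of subgroup tests.

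## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. examples and let $f(\theta,X_i)\in\{0,1\}$ be the loss of a classifier $\theta$. Write $\mu_\theta$ for its risk and $\hat\mu_\theta$ for its training error. A PAC-Bayes bound controls $\int\mu_\theta\,dP_n$ for all data-dependent posteriors $P_n$ at once, at a price measured against a prior $P_0$.

These bounds have been tightened many times since McAllester (1998). Jang et al. (2023) proved that, with probability at least $1-\delta$, every posterior satisfies

$$\int\max_{\lambda\in[-\frac1{1-\mu_\theta},\frac1{\mu_\theta}]}\sum_{i=1}^n\ln\big(1+\lambda(f(\theta,X_i)-\mu_\theta)\big)\,dP_n(\theta)\le \mathrm{KL}(P_n\|P_0)+\ln\frac{C\sqrt n}{\delta}.\tag{1}$$

They bound the risk by maximizing $\int\mu_\theta\,dP_n$ subject to (1), which is a convex program. Relaxations of (1) give the inequalities of McAllester (1998), Maurer (2004) and Tolstikhin and Seldin (2013), up to constants. Jang et al. therefore propose (1) as the right kind of inequality for the problem, and ask how tightness trades off against computation.

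Behind both points is a question about the whole line of work. Is there a final bound, given by a formula or by a larger optimization problem, that no valid bound improves?

**Our contributions: PAC-Bayes meets the halting problem.** We show that there is not. Take a uniform prior on $e^k$ classifiers and a posterior supported on $M$ of them. A bound may use the $M\times n$ matrix of their training losses in any way. Let $n$ and $k$ grow while the column frequencies of this matrix converge. The smallest width that can be certified is then $(\sigma^\star+o(1))\sqrt{2k/n}$, where $\sigma^\star$ is determined by a finite table of frequencies and weights. Coin-betting attains an explicit constant $\sigma_{\rm cb}\ge\sigma^\star$.

From any Turing machine we construct finite lists of arbitrarily large tables such that

$$\begin{aligned}\text{the machine halts}&\ \Longrightarrow\ \sigma^\star\ge\sigma_{\rm cb}/4\ \text{ on some table of each list},\\ \text{it does not halt}&\ \Longrightarrow\ \sigma^\star\le3M^{-\gamma}\sigma_{\rm cb}\ \text{ on all the tables, for some }\gamma>0.\end{aligned}$$

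So every bound with a computable leading constant loses a power of $M$ somewhere, however much computation that constant requires. The loss can be kept polynomial, since a simple bound is always within $\sqrt M$ of optimal. We complement this with an unconditional finite-sample result: bounds computed by circuits of size $T$ can lose a factor of order $\sqrt M/\ln T$.

**Organization of the paper.** Section 2 reviews earlier work and Section 3 defines $\sigma^\star$. Section 4 shows how a loss matrix can limit overfitting. Section 5 states and proves the main theorem. Two remaining proofs are in the appendix.

## 2 Related Work

**Concentration from betting.** Orabona and Jun (2021) derived confidence sequences from the regret of universal portfolios, and (1) is their PAC-Bayes extension. Kuzborskij et al. (2024) replaced the KL divergence by one that can be smaller, and raised the problem of identifying optimal PAC-Bayes rates. Joint bets on negatively correlated coordinates are known to help in testing a fixed vector mean (*Multivariate Betting*, 2026).

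**Optimality of PAC-Bayes bounds.** Foong et al. (2021) and Hellström and Guedj (2024) determine the limits of the change-of-measure argument with a convex comparator. Li and Long (2026) show that a selection penalty is unavoidable when losses are independent across hypotheses. Joint errors enter bounds for majority votes (Masegosa et al., 2020). Here we compare all valid bounds on the posterior risk, whatever their proofs, under arbitrary dependence between the posterior's losses.

**Undecidability.** Ben-David et al. (2019) gave a learning problem whose learnability depends on the size of the continuum. Our inputs are finite tables, and we study a numerical constant.

Closer in technique are the undecidability theorems for network coding and entropy vectors (Li, 2023; Kühne and Yashfe, 2022; Yashfe, 2025). We borrow from that literature the encoding of group relations by triangles, and from Blasiak et al. (2011) the amplification of a gap by products. Those undecidability theorems concern exact feasibility. To rule out approximation we use the subgroup tests of Bowen et al. (2024, 2025), whose work builds on MIP\*=RE (Ji et al., 2020). Our contribution is the reduction from these tests to generalization bounds, including the rigidity statement in Proposition 9(b).

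## 3 Definitions

A *problem* consists of a finite class $\Theta$, a data distribution and a measurable loss $f:\Theta\times\mathcal X\to\{0,1\}$. The prior is uniform and $k=\ln|\Theta|$. A posterior is a tuple $\boldsymbol\theta=(\theta_1,\dots,\theta_M)$ of distinct hypotheses with positive weights $w$ summing to one. Its KL divergence from the prior is $k-H(w)$, where $H$ is the entropy. Its *gap* is $\sum_jw_j(\mu_{\theta_j}-\hat\mu_{\theta_j})$.

The *column* of an example $x$ is $(f(\theta_j,x))_{j\le M}$. The columns of the sample form the loss matrix $L\in\{0,1\}^{M\times n}$. We write $\hat F_{\boldsymbol\theta}$ for their empirical law and $F_{\boldsymbol\theta}$ for the law of the column of a fresh example.

A *certificate* is a function $U(L,w,k,\delta)\in[0,1]$ with the following property. In every problem and for every $n$ and $\delta$, with probability at least $1-\delta$, all posteriors have gap at most $U$.

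Fix any sequence of class sizes with $k/\ln n\to\infty$ and $k/n\to0$, and put $\Delta_n=\sqrt{2k/n}$. A *table* $\tau=(F,w)$ is a rational distribution $F$ on $\{0,1\}^M$ together with rational weights $w$. Define

$$\sigma_U(\tau)=\sup_{\delta\in(0,1)}\ \sup_{(L_n)}\ \limsup_{n\to\infty}\frac{U(L_n,w,k,\delta)}{\Delta_n},\qquad \sigma^\star(\tau)=\inf_U\sigma_U(\tau),$$

where $(L_n)$ ranges over sequences of $M\times n$ matrices whose column frequencies tend to $F$.

One certificate attains $\sigma^\star$ on all tables. Indeed, there are countably many tables, so a countable family $(U_a)_{a\ge1}$ approaches all the infima. By the union bound, $\inf_aU_a(L,w,k,2^{-a}\delta)$ is a certificate.

For binary losses the integrand in (1) equals $n\,\mathrm{kl}(\hat\mu_\theta,\mu_\theta)$ (Orabona and Jun, 2021, Proposition 1). Expanding $\mathrm{kl}$ to second order shows that the coin-betting certificate has constant

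$$\sigma_{\rm cb}(\tau)=\Big(\sum_jw_j\operatorname{Var}_{z\sim F}(z_j)\Big)^{1/2}.$$

## 4 Warm-up: From Relations Between Losses to Tighter Bounds

We bound $\sigma^\star$ from below by exhibiting a learner that overfits, and from above by counting the functions that a learner could have chosen. For $g:\{0,1\}^M\to[0,1]$, let $g_{\boldsymbol\theta}(x)$ be $g$ evaluated at the column of $x$. Put $\mathcal T_\eta=\{\boldsymbol\theta:\|F_{\boldsymbol\theta}-F\|_1\le\eta\}$.

**Lemma 1.** *Let $\tau=(F,w)$ be a table.*

*(a) Suppose that for all large $n$ there are a problem and a possibly randomized, data-dependent tuple such that $F_{\boldsymbol\theta}\to F$ in probability and the gap is at least $(a-o_P(1))\Delta_n$. Then $\sigma^\star(\tau)\ge a$.*

*(b) Suppose $\langle w,z\rangle=(1-\beta)g(z)+\beta\langle w',z\rangle$, where $\beta\in[0,1]$ and $w'$ is a probability vector. Suppose that for every $\zeta\in(0,1)$ there is $\eta\in(0,\zeta]$ such that the following holds in every problem with $k$ large. There is a set $\mathcal N\subseteq\mathcal T_\eta$ of size at most $e^{(\Lambda+\zeta)k}$, and each $\boldsymbol\theta\in\mathcal T_\eta$ has a representative $\boldsymbol\theta'\in\mathcal N$ with $\mathbb P(g_{\boldsymbol\theta}\ne g_{\boldsymbol\theta'})\le\zeta$. Then*

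$$\sigma^\star(\tau)\le\sqrt{\Lambda\operatorname{Var}_F(g)}+\beta/2.$$

*Proof.* Hoeffding's inequality and a union bound over at most $e^{Mk}$ tuples give, uniformly over problems,

$$\max_{\boldsymbol\theta}\|\hat F_{\boldsymbol\theta}-F_{\boldsymbol\theta}\|_1\to0\quad\text{in probability}.\tag{2}$$

(a) Take any certificate and $\delta=1/2$. For large $n$, with positive probability the certificate holds, $\hat F_{\boldsymbol\theta}$ is within $o(1)$ of $F$, and the gap is at least $(a-o(1))\Delta_n$. Choose $L_n$ from this event.

(b) Consider any $e^{\lambda k}$ fixed functions with values in $[-1,1]$ and variance at most $v$. By Bernstein's inequality, with probability $1-\delta/4$ their means all exceed their sample means by at most $(\sqrt{\lambda v}+o(1))\Delta_n$. Apply this to three families:

- the functions $g_{\boldsymbol\theta'}$ with $\boldsymbol\theta'\in\mathcal N$, of variance at most $\operatorname{Var}_F(g)+\zeta$;
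- the at most $e^{Mk}$ differences $g_{\boldsymbol\theta}-g_{\boldsymbol\theta'}$, of variance at most $\zeta$;
- the $e^k$ individual losses, of variance at most $1/4$.

Use (2) as well. For $n$ beyond a threshold that does not depend on the problem, it is valid to report

$$\Big(\sqrt{(\Lambda+\zeta)(\operatorname{Var}_F(g)+\zeta)}+\sqrt{M\zeta}+\beta/2+\zeta\Big)\Delta_n$$

whenever the weights are $w$ and $\|\hat F_{\boldsymbol\theta}-F\|_1\le\eta/2$. On all other inputs report 1. Now let $\zeta\to0$. ∎

**Proposition 2.** *Let $\bar V=\operatorname{Var}_{z\sim F}\langle w,z\rangle$. If $d$ fixed entries of $z$ determine $\langle w,z\rangle$ on the support of $F$, then*

$$\sqrt{\bar V}\le\sigma^\star(\tau)\le\sqrt{d\,\bar V}.$$

*If the entries of $z$ are i.i.d., then $\sigma^\star=\sigma_{\rm cb}$.*

*Proof.* For the upper bound, use Lemma 1(b) with $\beta=0$ and $\eta=\zeta/2$. Keep one tuple of $\mathcal T_\eta$ for each choice of the $d$ hypotheses that occurs there.

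For the lower bound, let the class contain $\lfloor e^k/M\rfloor$ tuples with independent columns of law $F$. If $\bar V>0$, moderate deviations show that each has gap above $a\sqrt{\bar V}\Delta_n$ with probability $e^{-(a^2+o(1))k}$. For $0<a<1$, one of them does so with probability tending to one. Apply Lemma 1(a).

For i.i.d. entries, make the same selection separately in each row. ∎

Taking $d=M$ gives an explicit constant within a factor $\sqrt M$ of $\sigma^\star$.

For an example, let the rows be the $M=2^d-1$ nonzero parities of $d$ fair bits, with equal weights. Their covariance matrix is the same as that of independent rows. Yet $\sigma^\star\le\sqrt{d/M}\,\sigma_{\rm cb}$, because the relations show that the rows were not chosen separately. The rest of the paper shows how hard it is to find all the consequences of such relations.

## 5 Main Results

**Theorem 3.** *There is an algorithm that, given a Turing machine and an integer $\ell\ge2$, outputs a nonempty finite list $\mathcal L_\ell$ of tables with $M\ge3^\ell$ rows, such that the following holds.*

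1. *If the machine halts, every $\mathcal L_\ell$ contains a table with $\sigma^\star\ge\sigma_{\rm cb}/4$.*
2. *If it does not halt, there is $\gamma>0$ such that every table in every $\mathcal L_\ell$ has $\sigma^\star\le3M^{-\gamma}\sigma_{\rm cb}$.*

*All these tables have $\sigma_{\rm cb}>0$.*

Call a function $b$ on tables *upper semicomputable* if an algorithm can enumerate the pairs $(\tau,q)$ with $q$ rational and $b(\tau)<q$. This includes every constant given by a formula, or by an optimization problem that can be solved to any precision. It also includes the infimum of any computable hierarchy of such bounds.

**Corollary 4 (No final bound).** *Let $b\ge\sigma^\star$ be upper semicomputable. There are $\gamma>0$ and tables with $M\to\infty$ on which*

$$b\ \ge\ \sigma_{\rm cb}/4\ \ge\ M^\gamma\sigma^\star/12.$$

*In particular, this applies to $b=\sigma_U$ for every certificate with a computable leading constant.*

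*Proof.* Consider the machines for which, for some $\ell$, we have $b<\sigma_{\rm cb}/4$ throughout $\mathcal L_\ell$. They can be enumerated, and by part 1 none of them halts. The non-halting machines cannot be enumerated, so one of them is missed. Each of its lists contains a table with $b\ge\sigma_{\rm cb}/4$. Apply part 2. ∎

**Corollary 5 (Valid but unprovable bounds).** *Fix a computable sequence of class sizes. Take a recursively axiomatized theory, such as ZFC, and assume that it proves only true statements of the form $\sigma^\star(\tau)<q$. There are tables with $M\to\infty$ on which valid certificates beat coin-betting by a power of $M$, while the theory cannot prove that any certificate beats it by a factor greater than 4.*

*Proof.* Apply Corollary 4 to the infimum of the rationals $q$ for which the theory proves $\sigma^\star(\tau)<q$. If it proved an improvement by more than 4 without naming $q$, the same argument applies with "$b<\sigma_{\rm cb}/4$" replaced by "the theory proves $\sigma^\star<\sigma_{\rm cb}/4$", taking soundness to cover these thresholds too. ∎

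These statements concern leading constants. They do not exclude a program that performs a larger search for each $n$ and converges at no computable rate. The next result, proved in Appendix A.2, limits running time at a fixed $n$.

**Proposition 6 (Bounded computation).** *There is an absolute constant $C$ with the following property. Let $M\ge2$, $k\ge C\ln M$, $n\ge M^3k$ and $T\ge Mn$. Take equal weights and $\delta=1/10$. There are a law $F$ and a certificate $U'$ such that, when $L$ has i.i.d. columns of law $F$:*

- *$U'\le C\ln T\,\sqrt{k/(Mn)}$ almost surely;*
- *if $U$ is a certificate and a Boolean circuit of size $T$ decides whether $U\ge\frac18\sqrt{k/n}$, then this inequality holds with probability at least $1/2$.*

### 5.1 Systems of relations and their capacity

A *system* $\mathcal G$ has finite sets $J$ of *rows* and $\mathcal R$ of *regions*. Each region $R$ has a set $\mathcal C_R\subseteq\mathbb F_2^J$ of allowed columns, containing $0$, and a set $I_R\subseteq J$ of *output rows*.

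A *domain* is a nonempty finite set $N$ in which each point $x$ is assigned a region $R(x)$. An *array* is a $J\times N$ binary matrix whose column at $x$ lies in $\mathcal C_{R(x)}$. Its *output* is the list of entries $(j,x)$ with $j\in I_{R(x)}$.

For a nonempty family $\Omega$ of arrays on one domain, let $\Omega_j\subseteq\mathbb F_2^N$ be the set of values of row $j$. The *capacity* $\operatorname{cap}(\mathcal G)$ is the least $\Lambda\ge0$ such that

$$|\mathrm{out}(\Omega)|\le\big(\max_j|\Omega_j|\big)^\Lambda$$

for all domains and families.

Vectors in $\mathbb F_2^N$ are multiplied coordinatewise. A subspace is *atomic* if it is spanned by the indicators of disjoint nonempty sets, called its *atoms*. A *realization of ratio $\alpha$* consists of a domain $N$ and atomic spaces $(V_j)_{j\in J}$ of dimension at most $|N|/\alpha$. We require that every assignment of the output entries extend to an array with each row $j$ in $V_j$.

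The product $\mathcal G\circ\mathcal G'$ has rows $J\times J'$ and regions $\mathcal R\times\mathcal R'$. In region $(R,R')$ its output rows are $I_R\times I'_{R'}$, and a column $z$ is allowed if

$$z(j,\cdot)\in\mathcal C'_{R'}\ \text{ for all }j\in J,\qquad z(\cdot,j')\in\mathcal C_R\ \text{ for all }j'\in I'_{R'}.$$

**Lemma 7.** *We have $\operatorname{cap}(\mathcal G\circ\mathcal G')\le\operatorname{cap}(\mathcal G)\operatorname{cap}(\mathcal G')$. Realizations of ratios $\alpha,\alpha'$ on $N,N'$ give a realization of the product of ratio $\alpha\alpha'$ on $N\times N'$.*

The proof is in Appendix A.1.

### 5.2 From group actions to systems

Let $K$ be a ball of radius at least 2 in a nontrivial finitely generated free group with identity $\iota$. Let $\mathcal D$ be a family of subsets of $K$. In an action of the group on a finite set, a point $p$ *passes* if $\{u\in K:up=p\}\in\mathcal D$. Let $\operatorname{val}(K,\mathcal D)$ be the supremum, over all finite actions, of the fraction of points that pass.

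**Theorem 8 (Bowen et al., 2024, 2025).** *There is an algorithm that maps a Turing machine to a pair $(K,\mathcal D)$ such that $\operatorname{val}(K,\mathcal D)=1$ if the machine halts, and $\operatorname{val}(K,\mathcal D)<1$ otherwise.*

The original statement concerns the sofic value of a test that draws one of finitely many challenges. Requiring all challenges at once does not change whether the value is 1. Since $\iota$ fixes every point, we may add the empty set to $\mathcal D$, so that $\mathcal D$ is nonempty.

We now define a system $\mathcal G$. A *color* is a list $c=(c_u,c'_u)_{u\in K}$ with entries in $\{1,2,3\}$ such that $\{u:c_u=c'_u\}\in\mathcal D$. A region is a pair $(i,c)$ of a *slot* $i\in\{1,2,3\}$ and a color. Let $B_{12},B_{13},B_{23}$ be the sets of regions in the indicated slots.

A *rule* is a quadruple $(e,A,e',B)$, where $e,e'\in K^2$ and $A,B$ are sets of regions. We use all rules of the following four kinds.

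- **(R1)** Take $e=(u,v)$, $e'=(u',v')$ and $A=B$. Include $B=B_{12}$ if $u=u'$, $B=B_{13}$ if $v=v'$, and $B=B_{23}$ if $vu^{-1}=v'u'^{-1}$.
- **(R2)** For each color, take $e=e'=(\iota,\iota)$. The set $A$ consists of the three regions of that color, and $B$ of all regions.
- **(R3)** For $u\in K$ and $a\in\{1,2,3\}$, take $e=e'=(u,u)$, $B=B_{12}$ and $A=\{(1,c):c'_u=a\}\cup\{(2,c):c_u=a\}$.
- **(R4)** For $u\in K$, take $e=(\iota,\iota)$, $e'=(u,u)$, $B=B_{12}$ and $A=\{(i,c):i\le2,\ c_u=c'_u\}$.

There are $r=3|K|^2$ *source rows* $W_{e,i}$, with $e\in K^2$ and $i\le3$. The output rows in slot $i$ are the rows $W_{e,i}$. The remaining rows are

$$W_{e,i}+W_{e,i'}\ \ (i<i'),\qquad W_{e,1}W_{e,2}+W_{e,3},\qquad \mathbf 1_AW_{e,1}+\mathbf 1_BW_{e',2}\ \ \text{(one per rule)}.\tag{3}$$

Here $\mathbf 1_A$ indicates that the region lies in $A$. A column is allowed when its remaining entries are computed from its source entries by (3).

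**Proposition 9.**

*(a) If $\operatorname{val}(K,\mathcal D)=1$, then for every $0<\alpha<3$ the system has a realization of ratio $\alpha$ with slots of equal size.*

*(b) If $\operatorname{val}(K,\mathcal D)<1$, then $\operatorname{cap}(\mathcal G)<r$.*

*Proof of (a).* Take an action on a set $\Pi$ in which at most $\eta|\Pi|$ points fail. For each $u$, color the cycles of $u$ by $\chi_u:\Pi\to\{1,2,3\}$, so that $\chi_u(up)\ne\chi_u(p)$ whenever $up\ne p$. Give a passing point the color $(\chi_u(p),\chi_u(up))_u$, and give a failing point any color.

On $N=\{1,2,3\}\times\Pi$, let $V_{(u,v)}$ have the atoms

$$\{(1,p),(2,up),(3,vp)\},\qquad p\in\Pi.$$

Any values on slot $i$ extend uniquely to a row $W_{e,i}\in V_e$. The first two kinds of rows in (3) then also lie in $V_e$.

Consider a rule $(e,A,e',B)$ and an atom of $V_e$ that involves no failing point. In each of (R1)–(R4), its intersection with $A$ is empty or an atom of $\mathbf 1_BV_{e'}$. The other atoms cover at most $9\eta|\Pi|$ points. So the row of this rule lies in the span of $\mathbf 1_BV_{e'}$ and the indicators of those points. This span is atomic, of dimension at most $(1+9\eta)|\Pi|$. Take $\eta$ small. ∎

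### 5.3 Full capacity forces a group action

To prove Proposition 9(b) we use three known results. Below, $C$ is an absolute constant and $V*V'$ is the span of all products $vv'$ with $v\in V$, $v'\in V'$.

**(F1)** *Let $Q\ge2$ and $S\subseteq\mathbb F_2^N$. Suppose $a+b=a'+b'$ has at least $|S|^3/Q$ solutions in $S$. Then some coset of a subspace of size at most $|S|$ contains at least $Q^{-C}|S|$ elements of $S$.* This is the Balog–Szemerédi–Gowers theorem (Tao and Vu, 2006) followed by the polynomial Freiman–Ruzsa theorem (Gowers et al., 2025).

**(F2)** *Suppose a bilinear map of finite $\mathbb F_2$-spaces vanishes on a fraction $2^{-a}$ of its inputs. After restricting each argument to a subspace of codimension at most $C(a+1)$, its values span at most $C(a+1)$ dimensions.* This is the linear bound on slice rank in terms of analytic rank (Adiprasito et al., 2021; Cohen and Moshkovitz, 2021; see Lampert, 2024, for a proof over every finite field).

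**(F3)** *Let $V\ne0$ be a subspace of $\mathbb F_2^N$ and $Z=V*V$. Then $\dim Z\ge2\dim V-\dim\{h:hZ\subseteq Z\}$.* This is Kneser's theorem for codes (Mirandola and Zémor, 2015).

*Proof of Proposition 9(b).* The source rows determine an array, so $\operatorname{cap}(\mathcal G)\le r$. Suppose equality holds. We will show that the value is 1.

There is a sequence of families with

$$|\Omega_j|\le2^t\ \text{ for all }j,\qquad|\mathrm{out}(\Omega)|\ge2^{rt-o(t)}.$$

Cartesian powers on disjoint copies of the domain let us assume $t\to\infty$. Keep one array for each output, and call a subfamily *large* if it has $2^{rt-o(t)}$ members.

For subspaces, write $V\lesssim V'$ if $V\cap V'$ has codimension $o(t)$ in $V$. Write $V\approx V'$ if this holds in both directions. These relations are transitive and are preserved by linear maps.

**Step 1: the sources lie in cosets.** Fix a source $W=W_{e,i}$ and a partner $W'=W_{e,i'}$ with $i'\ne i$. Let $S$ consist of the values of $W$ that occur in at least $2^{-t-1}|\Omega|$ arrays. They account for at least half of $\Omega$.

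A value of $(W,W')$ occurs in at most $2^{(r-2)t}$ arrays. So at least $2^{2t-o(t)}$ pairs with $W\in S$ occur. Their sums take at most $2^t$ values, because $W+W'$ is a row.

Let $S'$ be the set of values of $W'$, and let $E(S,S')$ count the solutions of $a+b=a'+b'$ with $a,a'\in S$ and $b,b'\in S'$. Two applications of Cauchy–Schwarz give

$$E(S,S')\ge2^{3t-o(t)},\qquad E(S,S)\ge\frac{E(S,S')^2}{E(S',S')}\ge2^{3t-o(t)}.$$

By (F1), a coset of a subspace $V_{e,i}$ of dimension at most $t$ contains $2^{t-o(t)}$ elements of $S$. By the definition of $S$, the arrays with $W$ in this coset form a large subfamily. Pass to it, and repeat for each source.

The source rows now fill a fraction $2^{-o(t)}$ of the product of their cosets. Outputs are still distinct, so

$$\dim\mathbf 1_{N_i}V_{e,i}\ge t-o(t),\tag{4}$$

where $N_i$ is the set of points in slot $i$.

Draw the sources independently and uniformly from their cosets. Each expression in (3) then falls in a fixed set of size at most $2^t$ with probability at least $2^{-o(t)}$. A linear expression is uniform on an affine space, so that space has dimension at most $t+o(t)$. Together with (4), this gives

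$$V_{e,1}\approx V_{e,2}\approx V_{e,3},\qquad \mathbf 1_AV_{e,1}\lesssim\mathbf 1_BV_{e',2}\ \text{ for every rule}.\tag{5}$$

For the second relation, note that $B$ contains a whole slot. Hence $\dim\mathbf 1_BV_{e',2}\ge t-o(t)$, by (4) and the first relation.

**Step 2: the subspaces are nearly atomic.** Fix $e$. Under the same random draw, $W_{e,1}W_{e,2}+W_{e,3}$ takes some value with probability at least $2^{-t-o(t)}$. Since $|V_{e,3}|\ge2^{t-o(t)}$, the product $W_{e,1}W_{e,2}$ falls in some coset of $V_{e,3}$ with probability at least $2^{-o(t)}$.

An affine map takes a given value no more often than its linear part takes zero. Apply this to each argument in turn. The multiplication map

$$V_{e,1}\times V_{e,2}\to\mathbb F_2^N/V_{e,3}$$

therefore vanishes on a fraction at least $2^{-o(t)}$ of its inputs.

Apply (F2) and intersect the two subspaces it provides. We obtain $V\approx V_{e,1}$ such that $Z=V*V$ has dimension at most $t+o(t)$. Since $vv=v$, we have $V\subseteq Z$, so $Z\approx V$.

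Restrict the coordinates to the support of $V$. The set $\{h:hZ\subseteq Z\}$ is an algebra containing $1$, so it is spanned by the indicators of a partition of this support. By (F3), the partition has at least $t-o(t)$ parts. The space $Z$ is the direct sum of its restrictions to these parts, all nonzero. Hence the one-dimensional summands account for all but $o(t)$ dimensions.

Their span is an atomic space $V_e\approx V_{e,1}$. By (4) and (5),

$$\dim V_e=t+o(t),\qquad\dim\mathbf 1_{N_i}V_e=t+o(t),\qquad\mathbf 1_AV_e\lesssim\mathbf 1_BV_{e'}\ \text{ for every rule}.\tag{6}$$

**Step 3: the atoms define permutations.** Say "almost all" for "all but $o(t)$". For atomic $V,V'$ we use two observations:

- if $V\lesssim V'$, almost all atoms of $V$ are unions of atoms of $V'$;
- if $V\approx V'$, the two spaces share almost all their atoms.

To see these, note that $V\cap V'$ is closed under products, so it is atomic. If it has codimension $d$ in $V$, at most $d$ of its atoms contain more than one atom of $V$. It therefore shares all but $2d$ of the atoms of $V$. The same holds for $V'$.

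By (6), almost all atoms of each $V_e$ meet all three slots. If (R1) relates $e$ and $e'$ on two slots, their atoms almost all have the same traces on the union of those slots. Consider the three chains

$$(u,v),(u,\iota),(\iota,\iota);\qquad(u,v),(u,u),(\iota,\iota);\qquad(u,v),(v,v),(\iota,\iota).$$

They show that the traces on slots 1, 2 and 3, respectively, are almost all those of $V_{(\iota,\iota)}$.

Let $\Pi$ be the set of atoms of $V_{(\iota,\iota)}$ that meet all slots, so $|\Pi|=t+o(t)$. Write $p_i=p\cap N_i$. There are permutations $\phi_{uv},\phi'_{uv}$ of $\Pi$ such that

$$p_1\cup(\phi_{uv}p)_2\cup(\phi'_{uv}p)_3$$

is an atom of $V_{(u,v)}$ for almost all $p$. We obtain them by completing partial injections arbitrarily.

Put $\pi_u=\phi_{uu}$, and write $\simeq$ for agreement on almost all points. The three cases of (R1) give $\phi_{uv}\simeq\pi_u$ and $\phi'_{uv}\simeq\phi'_{vv}\simeq\pi_v$. Comparing $(u,v)$ with $(\iota,vu^{-1})$ on slots 2 and 3 gives

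$$\pi_v\pi_u^{-1}\simeq\pi_{vu^{-1}}\qquad\text{whenever }u,v,vu^{-1}\in K.$$

Let each free generator act on $\Pi$ by its permutation $\pi$. Induction on word length shows that $up=\pi_up$ for every $u\in K$ and almost all $p$.

**Step 4: almost all points pass.** Each statement below holds for almost all $p$.

By (R2), a nonempty intersection of $p$ with a color class is a union of atoms of $V_{(\iota,\iota)}$, so it equals $p$. Thus $p$ has a single color $c(p)$.

Apply (R3) with $a=c'_u(p)$. The set $(p_1\cup(up)_2)\cap A$ contains $p_1$ and is a union of atoms of $\mathbf 1_BV_{(u,u)}$. It therefore contains $(up)_2$, so $c_u(up)=c'_u(p)$. In particular, $up=p$ implies $c_u(p)=c'_u(p)$.

Conversely, suppose $c_u(p)=c'_u(p)$. By (R4), the set $p_1\cup p_2$ is a union of atoms of $\mathbf 1_BV_{(u,u)}$. It then contains $(up)_2$, so $up=p$.

Hence $\{u:up=p\}=\{u:c_u(p)=c'_u(p)\}\in\mathcal D$ for almost all $p$, and $\operatorname{val}(K,\mathcal D)=1$. ∎

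### 5.4 Proof of Theorem 3

**The tables.** Construct $\mathcal G$ from the machine, and take its $\ell$-fold product $\mathcal G^\ell$. Put $m=|K|^{2\ell}$ and $s=r^\ell=3^\ell m$. A region $R$ of $\mathcal G^\ell$ has a slot vector $i(R)\in\{1,2,3\}^\ell$. Its $m$ output rows are indexed by $(e,i(R))$ with $e\in(K^2)^\ell$.

There are at most $(3\cdot9^{|K|})^\ell\le2^m$ regions, since $|K|\ge5$. Fix an injective encoding of them by $m$ bits. The table has four kinds of rows:

- one *structural* row $z_j$ for each row of $\mathcal G^\ell$;
- $m$ *marker* rows;
- $m$ *label* rows $y_e$;
- $s$ *scored* rows $g_{e,i}$.

A column is *legal* if its markers encode a region $R$, its structural part is allowed in $R$, and

$$g_{e,i}=\mathbf 1\{i=i(R)\}\,(z_{e,i}\oplus y_e).$$

Spread weight $1-9^{-\ell}$ evenly over the scored rows, and weight $9^{-\ell}$ evenly over the others. The number of rows satisfies $3^\ell\le M\le(3|J|)^\ell$, where $J$ is the row set of $\mathcal G$.

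Let $\mathcal F$ consist of the laws on legal columns under which $i(R)$ and the $m$ bits $z_{e,i(R)}\oplus y_e$ are independent and uniform. This is a nonempty rational polytope. Compute its vertices $F_1,\dots,F_v$.

The list $\mathcal L_\ell$ consists of all laws $\sum_ha_hF_h/\sum_ha_h$ with $a_h\in\{0,\dots,v\}$, not all zero, each paired with the weights above. For every $F'=\sum_h\lambda_hF_h\in\mathcal F$, the choice $a_h=\lceil v\lambda_h\rceil$ gives a listed law with

$$F\ge F'/2.\tag{7}$$

Let $g$ be the average of the scored entries. Under any $F\in\mathcal F$ we have $\operatorname{Var}_F(g)=m/(4s^2)$, and each scored entry has mean $3^{-\ell}/2$. The other entries have variance at most $1/4$. Therefore

$$3^{-\ell}/4\le\sigma_{\rm cb}^2\le3^{-\ell}/2.\tag{8}$$

**If the machine halts.** By Theorem 8, Proposition 9(a) and Lemma 7, the system $\mathcal G^\ell$ has a realization on a domain $N_0$ with ratio $\alpha$ as close to $3^\ell$ as we wish. Its slot vectors are equally frequent. Fix an extension for each assignment of the outputs.

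Draw uniform outputs, a uniform point of $N_0$ and uniform labels, independently. The resulting legal column has a law $F'\in\mathcal F$. Choose $F$ as in (7).

Let $N$ consist of

$$q=\Big\lfloor\frac{\alpha(k-\ln M)}{|N_0|\ln2}\Big\rfloor$$

disjoint copies of $N_0$, and take direct sums of the spaces $V_j$. Then $|N|\sim\alpha k/\ln2$, and each space has at most $e^k/M$ elements.

We define the data as follows. With probability $1/2$, an example is *active*: it is a uniform pair $(x,y)\in N\times\{0,1\}^m$. Otherwise it is a column drawn from the probability law $2F-F'$.

Each hypothesis belongs to one row. On an inactive example, its loss is that row's entry. On active examples the hypotheses are:

- for a structural row $j$, all functions $v(x)$ with $v\in V_j$;
- for a marker or label row, the corresponding fixed function;
- for a scored row, all functions $\mathbf 1\{i=i(R(x))\}(v(x)\oplus y_e)$ with $v$ in the space of row $(e,i)$.

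There are at most $e^k$ hypotheses. Pad the class to exactly that size.

Let $S_{x,e}$ be the sum of $(-1)^{y_e}$ over the active training examples at $x$. The learner sets the output bit $z_e(x)$ to the majority label, with ties broken by fair coins. It extends these outputs in each copy of $N_0$ and selects the corresponding hypotheses. The output bits are independent and uniform. The law of large numbers over the copies thus gives

$$F_{\boldsymbol\theta}\to\tfrac12F'+\tfrac12(2F-F')=F\quad\text{in probability}.$$

On active examples,

$$g_{\boldsymbol\theta}(x,y)=\frac m{2s}-\frac1{2s}\sum_e(-1)^{z_e(x)+y_e}.$$

The sum has mean zero on fresh data. The rest of $g_{\boldsymbol\theta}$, including its values on inactive examples, does not depend on the sample. So the mean of $g_{\boldsymbol\theta}$ exceeds its sample mean by

$$\frac1{2sn}\sum_{x,e}|S_{x,e}|+O_P(n^{-1/2}).\tag{9}$$

Each $S_{x,e}$ has variance $n/(2|N|)\to\infty$, so $\mathbb E|S_{x,e}|\sim\sqrt{n/(\pi|N|)}$ by the central limit theorem. Changing one example changes the sum in (9) by at most $2m$, so the sum is within $O_P(\sqrt n)$ of its mean. Hence (9) equals

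$$\Big(3^{-\ell}\sqrt{\frac{\alpha}{8\pi\ln2}}+o_P(1)\Big)\Delta_n.$$

For $\alpha$ close to $3^\ell$, the constant exceeds $0.23\cdot3^{-\ell/2}$. By Hoeffding's inequality and a union bound, every other row has gap at least $-(1/2+o_P(1))\Delta_n$. Lemma 1(a), (8) and $\ell\ge2$ now give

$$\sigma^\star\ge0.23\,(1-9^{-\ell})\,3^{-\ell/2}-9^{-\ell}/2\ \ge\ 0.2\cdot3^{-\ell/2}\ \ge\ \sigma_{\rm cb}/4.$$

**If the machine does not halt.** By Theorem 8, Proposition 9(b) and Lemma 7, there is $\rho\in[1/3,1)$ such that $\operatorname{cap}(\mathcal G^\ell)\le\rho^\ell s$ for all $\ell$. Fix a listed table. We verify the hypothesis of Lemma 1(b) with $\Lambda=\rho^\ell s+2m$, using a sampling argument in the style of Dudley (1978).

Given $\zeta$, put $D=24M/\zeta$. Choose $\xi\in(0,\zeta/2)$ with $D\,h(\xi)\le\zeta/2$, where $h$ is the binary entropy in nats. Then choose $\eta\in(0,\zeta]$ with $2\eta^\xi\le e^{-1}$.

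In any problem, let $\mathcal N\subseteq\mathcal T_\eta$ be maximal subject to $\mathbb P(g_{\boldsymbol\theta}\ne g_{\boldsymbol\theta'})>\zeta$ for distinct members. Maximality provides the representatives, so it remains to bound $|\mathcal N|$.

Draw $n'=\lceil Dk\rceil$ auxiliary examples. For two given members of $\mathcal N$, the functions $g_{\boldsymbol\theta}$ differ at fewer than $\zeta n'/2$ examples with probability at most $e^{-\zeta n'/8}\le e^{-3Mk}$. A given member has at least $\xi n'$ illegal columns with probability at most $2^{n'}\eta^{\xi n'}\le e^{-n'}$. Since $|\mathcal N|\le e^{Mk}$, for large $k$ there is an auxiliary sample on which none of these events occurs. Fix it.

Group the members of $\mathcal N$ by their set of illegal positions and by their marker and label hypotheses. For large $k$, there are at most

$$e^{h(\xi)n'}e^{2mk}\le e^{(\zeta+2m)k}$$

groups. Within a group, the legal positions form one domain of $\mathcal G^\ell$. The structural rows form arrays on it, and each row takes at most $e^k$ values.

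The output of such an array determines $g_{\boldsymbol\theta}$ at all legal positions. As $\xi<\zeta/2$, distinct members of a group have distinct outputs. Each group therefore has at most $e^{\rho^\ell sk}$ members, and $|\mathcal N|\le e^{(\Lambda+\zeta)k}$.

Lemma 1(b) and (8) give

$$\sigma^\star\le\frac{3^{-\ell/2}}2\sqrt{\rho^\ell+2\cdot3^{-\ell}}+\frac{9^{-\ell}}2\le3\rho^{\ell/2}\sigma_{\rm cb}\le3M^{-\gamma}\sigma_{\rm cb},$$

where $\gamma=\ln(1/\rho)/(2\ln(3|J|))$. ∎

## 6 Conclusions, limitations, and future work

An asymptotically tightest PAC-Bayes certificate exists, but its leading constant cannot be computed or approximated within a subpolynomial factor. Thus no formula, and no computable hierarchy of optimization problems, reaches the tight end of the trade-off raised by Jang et al. (2023).

Our tables are constructed for the proof and need not resemble those of trained networks. On independent, identically distributed rows, coin-betting is exactly optimal to leading order. The results also concern bounds whose input is the posterior's loss matrix, its weights and the prior masses. Methods that evaluate the whole class or use its parametrization have more information and are not covered.

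The exponent $\gamma$ in Corollary 4 depends on the bound being beaten, and Proposition 2 shows that no universal exponent can exceed $1/2$. Whether every computable constant loses $M^{1/2-o(1)}$ remains open. So does the computability of the best bound that uses only the means and covariances of the rows.

## Appendix A. Remaining proofs

### A.1 Proof of Lemma 7

Consider a family of arrays of $\mathcal G\circ\mathcal G'$ in which every row takes at most $Q$ values. For each $j\in J$, the rows $(j,\cdot)$ form an array of $\mathcal G'$. Its output takes at most $Q^{\operatorname{cap}(\mathcal G')}$ values.

This output is a vector indexed by $\{(x,j'):j'\in I'_{R'(x)}\}$. Give $(x,j')$ the region $R(x)$. As $j$ varies, these vectors are the rows of an array of $\mathcal G$, whose output is that of the original array. The capacity inequality follows.

For realizations, use the spaces $V_j\otimes V'_{j'}$. Their atoms are products of atoms, and their dimensions multiply. Fix an extension rule for each factor that sends zero to zero. Given the outputs on $N\times N'$, proceed in two stages:

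1. For each $(x',j')$ with $j'\in I'_{R'(x')}$, extend along $N$ using $\mathcal G$.
2. For each $(x,j)\in N\times J$, extend along $N'$ using $\mathcal G'$.

The second stage preserves the entries written in the first, so all columns are allowed. Its input is the same for all $x$ in one atom of $V_j$, and is zero outside the atoms. The same is then true of its result. Hence row $(j,j')$ lies in $V_j\otimes V'_{j'}$. ∎

### A.2 Proof of Proposition 6

**Every certificate is wide on a uniform matrix.** Put $d=\frac14\sqrt{k/n}$. Give the $e^k$ hypotheses independent Bernoulli$(1/2+d)$ losses, and form $M$ disjoint blocks of size $\lfloor e^k/M\rfloor$.

Let $\lambda$ be the density of the uniform law on $\{0,1\}^n$ relative to the law of a row. Under the uniform law,

$$\mathbb E\lambda=(1-4d^2)^{-n}\le e^{k/2}.$$

Put $B=e^{3k/4}$. In each block, accept a hypothesis with probability $\lambda\mathbf 1\{\lambda\le B\}/B$ and select the first one accepted, or any hypothesis if none is. The selected row is within total variation

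$$e^{-k/4}+\exp\big(-\lfloor e^k/M\rfloor/(2B)\big)$$

of uniform. For large $C$, the selected matrix is thus within $1/10$ of uniform.

Its true risk is $1/2+d$. By Chebyshev's inequality, the mean entry of a uniform matrix is at most $1/2+d/2$ with probability at least $0.99$. So every certificate satisfies $U\ge d/2$ on a uniform matrix with probability at least $3/4$.

**A sparse law that small circuits cannot detect.** We use the probabilistic construction of Goldreich and Krawczyk (1992). Draw $Q=\lceil C_0T^4\rceil$ uniform columns, and let $F$ be their empirical law.

The acceptance probability of a fixed circuit under $F^n$ has mean within $n^2/Q$ of its value on uniform matrices. Changing one of the $Q$ columns changes it by at most $n/Q$. There are $e^{O(T\ln T)}$ circuits of size $T$. For large $C_0$, McDiarmid's inequality shows that, with probability at least $7/8$, all their acceptance probabilities are within $1/4$ of the uniform values.

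Each of the following also has probability at least $7/8$:

- the first $b=\min\{M,\lceil2\log_2Q\rceil+2\}$ entries determine a column within the support of $F$;
- every column in the support has average within $a=\sqrt{\ln(16Q)/(2M)}$ of $1/2$.

Fix $F$ with all three properties. The claim about circuits follows.

**The better certificate.** With probability $1-\delta/2$, every tuple whose sample columns all lie in the support of $F$ has population mass at most $(Mk+\ln(2/\delta))/n$ outside that support.

On the support, the column average is a fixed function of $b$ losses. Extend this function by $1/2$ on unused prefixes, so that its range has length at most $2a$. Hoeffding's inequality over the $e^{bk}$ choices of those hypotheses shows that it is valid to report

$$2a\sqrt{\frac{bk+\ln(2/\delta)}{2n}}+\frac{Mk+\ln(2/\delta)}n,$$

truncated at 1, for such tuples with equal weights. Report 1 otherwise. For $\delta=1/10$ and $n\ge M^3k$, the displayed value is $O\big(\ln T\sqrt{k/(Mn)}\big)$. ∎
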